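# A short proof that slopes determine convex functions bounded from below

Claude

*Autonomous unpublished manuscript*

**Abstract** Pérez-Aros, Salas and Vilches proved that two proper lower semicontinuous convex functions on a Hilbert space, one of them bounded from below, differ by a constant if their subgradients of minimal norm have the same length everywhere. We give a short proof, valid in Banach spaces, in which one descent step lowers an explicit nonnegative quantity by a fixed amount. The same lemma yields their comparison principle and their result under a Neumann condition. One further lemma gives determination on an open convex set under a Dirichlet condition, when both functions are bounded from below on its closure. The second lower bound, omitted from the original statement, is necessary. The original assumption that the functions be finite on the set is not.

**Keywords** Convex function · Slope · Comparison principle · Ekeland's principle · Dirichlet boundary condition

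**Mathematics Subject Classification** 49J52 · 26B25

## 1 Introduction

By the theorem of Moreau [8] and Rockafellar [11], a proper lower semicontinuous convex function can be recovered, up to a constant, from its subdifferential. Boulmezaoud, Cieutat and Daniilidis [1] found that much less is needed for $\mathcal C^2$ convex functions bounded from below on a Hilbert space: the norm of the gradient suffices. Their conjecture for nonsmooth functions was settled by Pérez-Aros, Salas and Vilches [9, Corollary 3.1]. For proper lower semicontinuous convex functions on a Hilbert space with $\inf\varphi_1>-\infty$, the condition

$$\operatorname{dist}(0,\partial\varphi_1(x))=\operatorname{dist}(0,\partial\varphi_2(x))\quad\text{for all }x$$

forces $\varphi_1$ and $\varphi_2$ to differ by a constant. The proof in [9] rests on the theory of subgradient flows. The other main result of that paper, on open convex sets under a Dirichlet condition, also needs a convergence theorem for partially regularized flows.

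Several other proofs have appeared since. Daniilidis and Drusvyatskiy [2] used flows to obtain a quantitative version for continuous convex functions with minimizers. Thibault and Zagrodny [12] reached Banach spaces, through a theorem on global slopes in complete metric spaces, and Daniilidis, Le and Salas [3] extended it to other descent operators. The two shortest arguments known to us are the following.

- Ivanov and Zlateva [6, Theorem 1] construct a complete subspace on which both functions are Lipschitz. They prove that the slope survives restriction to it, and then apply Ekeland's principle there to a logarithmic perturbation.
- Lê and Tapia-García [7, Proposition 2.4 and Remark 2.5] iterate Ekeland's principle to build a sequence along which the slopes tend to zero and a series of slopes times step lengths converges. A lemma from [12], recalled as [7, Proposition 2.6], then identifies the lower limit of a function along such a sequence. These facts together also give the theorem.

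In this work we keep the descent step of [7], which is Ekeland's principle with a fixed fraction of the current slope as parameter. From [6] we keep the set on which a slightly weakened comparison fails. The new ingredient is the quantity

$$V(x)=f(x)+s_f(x)\,\|x-y\|,$$

where $f\ge0$, $s_f$ is its slope, and $y$ is a suitable fixed point. One step stays in the set and lowers $V$ by a fixed amount, so the set is empty. This removes the auxiliary subspace and the perturbation from the first argument, and the series and the asymptotic lemma from the second. In a Hilbert space, the step is just the minimization of a coercive convex function.

The argument also accommodates boundary conditions, and the Dirichlet theorem then reduces to one lemma and the intermediate value theorem. That theorem needs a correction. As printed, [9, Theorem 4.1] assumes a lower bound for only one function, and in that form it is false (Example 4.1). We prove it with both functions bounded from below, as announced in the abstract of [9]. Since the conclusion implies the second bound, no valid case is lost. We also drop the assumption of finiteness on the domain, which answers the question at the end of [9]. We know [12] only through the accounts in [3, 6, 7], and claim no priority over it for this extension.

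Section 2 collects the facts we use. Section 3 proves the comparison principle and determination in the whole space and under a Neumann condition. Section 4 treats the Dirichlet condition.

## 2 Preliminaries

Throughout, $X$ is a real Banach space and $\mathbb R_\infty=\mathbb R\cup\{+\infty\}$. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions $X\to\mathbb R_\infty$. The indicator $\delta_C$ of a set $C$ equals $0$ on $C$ and $+\infty$ elsewhere.

For $f:X\to\mathbb R_\infty$, the (global) *slope* $s_f(x)$ is the least $r\ge0$ such that

$$f(x)\le f(y)+r\|x-y\|\quad\text{for all }y\in X. \tag{1}$$

We set $s_f(x)=+\infty$ if $f(x)=+\infty$ or if no such $r$ exists. Our only tool is the following principle.

**Theorem 2.1** (Ekeland [4]) *Let $f:X\to\mathbb R_\infty$ be lower semicontinuous and bounded from below, let $f(x)<+\infty$, and let $r>0$. Then there is $x'\in X$ such that*

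$$f(x')+r\|x'-x\|\le f(x)\qquad\text{and}\qquad s_f(x')\le r.$$

When $X$ is a Hilbert space and $f$ is convex, which is all that the results of [9] require, this is immediate. The function $f+r\|\cdot-x\|$ is coercive and weakly lower semicontinuous, so it has a minimizer $x'$. Comparison with $x$ gives the first inequality. Comparison with an arbitrary $y$, and the triangle inequality, give the second.

We also recall four standard properties of a function $f\in\Gamma_0(X)$.

**(P.i)** *One has $s_f(x)=\operatorname{dist}(0,\partial f(x))$, with $\operatorname{dist}(0,\emptyset)=+\infty$.* Indeed, (1) says that $x$ minimizes $f+r\|\cdot-x\|$. Subdifferentials add when one of the two convex summands is finite and continuous [10, Theorem 3.16], so this means that $\partial f(x)$ has an element of norm at most $r$. In a Hilbert space, $s_f(x)$ is therefore the number $\|\partial f(x)^\circ\|$ of [9].

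**(P.ii)** *If $f(x)$ is finite, then*

$$s_f(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{\|x-y\|}.$$

By convexity, the quotient does not decrease as $y$ moves toward $x$ along a segment. In particular, $s_{f+\delta_C}=s_f$ on the interior of a closed convex set $C$.

**(P.iii)** *The slope $s_f$ is finite somewhere.* Apply Theorem 2.1 to $f$ minus a continuous affine minorant.

**(P.iv)** *The restriction of $f$ to a segment with endpoints in $\operatorname{dom}f$ is continuous.* It is lower semicontinuous by assumption and upper semicontinuous by convexity.

## 3 Comparison principle and determination in the whole space

The next lemma contains the whole argument. It requires the slope inequality only at points where its conclusion might fail, which is what allows boundary conditions.

**Lemma 3.1** *Let $f,g:X\to\mathbb R_\infty$ be lower semicontinuous, with $f\ge0$, and let $a>\inf g$ be a real number. Suppose that $s_g(x)\le s_f(x)$ whenever $g(x)>f(x)+a$. Then $g\le f+a$ on $X$.*

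*Proof* Fix $y$ with $\eta:=a-g(y)>0$. If the conclusion fails, there are $x_0\in\operatorname{dom}f$ and $\theta\in\,]0,1[$ with $g(x_0)>a+f(x_0)/\theta$. Put

$$A:=\{x\in X:\ s_f(x)<+\infty,\ \ g(x)>a+f(x)/\theta\}.$$

Theorem 2.1, applied at $x_0$ with a large parameter, gives points $x$ arbitrarily close to $x_0$ with $s_f(x)<+\infty$ and $f(x)\le f(x_0)$. Since $g$ is lower semicontinuous, $A\neq\emptyset$.

Take any $x\in A$ and set $r:=s_f(x)$. As $f\ge0$, the hypothesis gives $s_g(x)\le r$. Hence

$$r\|x-y\|\ge g(x)-g(y)>\eta,$$

and in particular $r>0$. Theorem 2.1 with parameter $\theta r$ provides $x'$ such that

$$f(x')+\theta r\|x'-x\|\le f(x),\qquad s_f(x')\le\theta r.$$

Then $x'\in A$, because

$$g(x')\ge g(x)-r\|x'-x\|>a+\frac{f(x)-\theta r\|x'-x\|}{\theta}\ge a+\frac{f(x')}{\theta}.$$

Moreover, the function $V:=f+s_f\,\|\cdot-y\|$, which is finite and nonnegative on $A$, satisfies

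$$\begin{aligned}V(x')&\le f(x')+\theta r\|x'-x\|+\theta r\|x-y\|\\&\le f(x)+\theta r\|x-y\|\\&<V(x)-(1-\theta)\eta.\end{aligned}$$

This is impossible if $x$ is chosen with $V(x)<\inf_AV+(1-\theta)\eta$. □

From now on, $\Omega\subseteq X$ is a nonempty open convex set and $\varphi_1,\varphi_2\in\Gamma_0(X)$. We write

$$\tilde\varphi_i:=\varphi_i+\delta_{\overline\Omega},\qquad m_i:=\inf_{\overline\Omega}\varphi_i\qquad(i=1,2).$$

**Theorem 3.1** (Comparison principle) *Assume that $s_{\varphi_1}\ge s_{\varphi_2}$ on $\Omega$ and that $m_1$ is finite.*

**(C.1)** *(Dirichlet condition) If $\varphi_1\ge\varphi_2+c$ on $\operatorname{bd}\Omega$ for some $c\in\mathbb R$, then $m_2\in[-\infty,+\infty[$ and*

$$\varphi_1\ge\varphi_2+\min\{c,\,m_1-m_2\}\quad\text{on }\overline\Omega.$$

**(C.2)** *(Neumann condition) If $s_{\tilde\varphi_1}\ge s_{\tilde\varphi_2}$ on $\operatorname{bd}\Omega$, then $m_2$ is finite and*

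$$\varphi_1-m_1\ge\varphi_2-m_2\quad\text{on }\overline\Omega.$$

*Proof* Let $f:=\tilde\varphi_1-m_1\ge0$ and $g:=\tilde\varphi_2$. The inequality $s_g\le s_f$ holds on $\Omega$ by (P.ii), and trivially outside $\overline\Omega$. On $\operatorname{bd}\Omega$ we have $g\le f+m_1-c$ under (C.1), and $s_g\le s_f$ under (C.2). In both cases $g$ is finite wherever $s_f$ is, so $m_2<+\infty$ by (P.iii).

Lemma 3.1 now gives $g\le f+a$ for every real $a>\max\{m_2,m_1-c\}$ under (C.1), and for every real $a>m_2$ under (C.2). In the second case, evaluation at a point of $\operatorname{dom}f$ shows that $m_2>-\infty$. Letting $a$ decrease gives both conclusions. □

This is [9, Theorem 3.1]. We have left out only the case $m_1=+\infty$, in which $\varphi_1\equiv+\infty$ on $\overline\Omega$ and there is nothing to compare. The determination theorem follows at once.

**Corollary 3.1** *Let $\varphi_1,\varphi_2\in\Gamma_0(X)$ satisfy*

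(i) *$\operatorname{dist}(0,\partial\varphi_1(x))=\operatorname{dist}(0,\partial\varphi_2(x))$ for all $x\in X$;*

(ii) *$\inf_X\varphi_1>-\infty$.*

*Then $\varphi_1=\varphi_2+a$ for some $a\in\mathbb R$.*

*Proof* By (P.i) the slopes agree. For $\Omega=X$, condition (C.2) is vacuous, so $m_2$ is finite and $\varphi_1-m_1\ge\varphi_2-m_2$. Exchanging the two functions gives equality. □

**Corollary 3.2** *Assume that $s_{\varphi_1}=s_{\varphi_2}$ on $\Omega$, that $s_{\tilde\varphi_1}=s_{\tilde\varphi_2}$ on $\operatorname{bd}\Omega$, and that $m_1>-\infty$. Then $\varphi_1=\varphi_2+a$ on $\overline\Omega$ for some $a\in\mathbb R$.*

*Proof* The slopes of $\tilde\varphi_1$ and $\tilde\varphi_2$ agree on $X$. By (P.iii), either both functions are identically $+\infty$, or both are proper and Corollary 3.1 applies. □

*Remark 3.1* The proof of Lemma 3.1 uses neither convexity nor the linear structure. Since Ekeland's principle holds in complete metric spaces, so does the lemma. It therefore also gives the comparison theorem for global slopes [6, Theorem 1].

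## 4 Determination under a Dirichlet condition

We first show why both functions must be bounded from below.

*Example 4.1* Let $X=\mathbb R$, $\Omega=\,]0,+\infty[$, $\varphi_1(x)=x$ and $\varphi_2(x)=-x$. Both functions are finite, have slope $1$, and vanish on $\operatorname{bd}\Omega$. Also $m_1=0$. All the printed hypotheses of [9, Theorem 4.1] hold, but $\varphi_1-\varphi_2$ is not constant on $\Omega$. The proof in [9] uses the comparison principle in both directions, which requires $m_2>-\infty$ as well.

To separate the boundary from the interior we use a sum of the two functions, as do [9] and the unpublished argument of Baillon reported there. We only need its sublevel sets. The next lemma says that restriction to such a set does not lower the slope. Results of this kind for a difference of functions are in [6, Lemmas 4 and 5], and the linear-plus-quadratic penalty in the proof also appears in [5, Theorem 9].

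**Lemma 4.1** *Let $f,g\in\Gamma_0(X)$, with $g$ bounded from below and $s_f\le s_g$ on $\Omega$. Let $\alpha\in\mathbb R$ and $S:=\{f+2g\le\alpha\}$. Then $s_{g+\delta_S}\ge s_g$ on $\Omega$.*

*Proof* The left side is $+\infty$ outside $S$. So let $x\in S\cap\Omega$ and $0<r<s_g(x)$. It suffices to find $u\in S$ with $g(x)-g(u)>r\|u-x\|$.

Choose $k>0$ so large that $k\|u-x\|^2\le g(x)-\inf g$ implies $u\in\Omega$, and put

$$\psi:=g+r\|\cdot-x\|+k\|\cdot-x\|^2.$$

Since $r<s_g(x)$, some $v$ satisfies $g(v)+r\|v-x\|<g(x)$. By convexity, $\psi(x+t(v-x))<g(x)$ for small $t>0$. Theorem 2.1, applied at such a point, gives $u$ with $\psi(u)<g(x)$ and $s_\psi(u)\le r$. Writing $d:=\|u-x\|$, we have

$$rd+kd^2<g(x)-g(u). \tag{2}$$

Thus $u\in\Omega$, and it remains to check that $u\in S$.

For every $w\in X$, the bound $s_\psi(u)\le r$ and the triangle inequality give

$$g(u)-g(w)\le(2r+2kd)\|w-u\|+k\|w-u\|^2.$$

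By (P.ii), $s_f(u)\le s_g(u)\le2r+2kd$. Together with (2), this yields

$$f(u)-f(x)\le2(rd+kd^2)<2\,(g(x)-g(u)).$$

Hence $f(u)+2g(u)<f(x)+2g(x)\le\alpha$. □

**Theorem 4.1** *Let $\Omega\subseteq X$ be a nonempty open convex set, and let $\varphi_1,\varphi_2\in\Gamma_0(X)$ satisfy*

(i) *$\operatorname{dist}(0,\partial\varphi_1(x))=\operatorname{dist}(0,\partial\varphi_2(x))$ for all $x\in\Omega$;*

(ii) *$\varphi_1$ and $\varphi_2$ are bounded from below on $\overline\Omega$;*

(iii) *$\varphi_1=\varphi_2+c$ on $\operatorname{bd}\Omega$ for some $c\in\mathbb R$.*

*Then $\varphi_1=\varphi_2+a$ on $\overline\Omega$ for some $a\in\mathbb R$.*

*Proof* Adding a constant to $\varphi_2$, we may take $c=0$. If $m_1=m_2=+\infty$, there is nothing to prove. Otherwise both are finite, by (ii) and Theorem 3.1. Call the functions $\tilde\varphi_1,\tilde\varphi_2$ now $f$ and $g$, in the order for which $b:=\inf g-\inf f\ge0$. Applying (C.1) in both directions gives

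$$f\le g\le f+b. \tag{3}$$

Let $m:=\inf_{\operatorname{bd}\Omega}g$. If $m=+\infty$, then $g\ge f+b$ on $\operatorname{bd}\Omega$, hence everywhere by (C.1), and we are done. Suppose then that $m$ is finite. By (3), it is enough to rule out $b>0$.

Assume $b>0$. Choose $z\in\operatorname{bd}\Omega$ with $g(z)<m+b/6$, and $y$ with $f(y)<\inf f+b/6$. By (3),

$$g(y)<\inf g+b/6\le m+b/6.$$

The difference $g-f$ vanishes at $z$ and exceeds $5b/6$ at $y$. By (P.iv) and the convexity of $g$, some $x\in[z,y]$ satisfies

$$g(x)-f(x)=b/2,\qquad g(x)<m+b/6. \tag{4}$$

Consequently

$$\alpha:=f(x)+2g(x)=3g(x)-b/2<3m.$$

Outside $\Omega$ we have $f+2g\ge3m$. So the closed convex set $S:=\{f+2g\le\alpha\}$, which contains $x$, lies in $\Omega$.

Let $h:=g+\delta_S\in\Gamma_0(X)$. Then $s_h\ge s_f$ on all of $X$: on $\Omega$ by Lemma 4.1, and elsewhere because $s_h=+\infty$ there. Theorem 3.1 on the whole space gives

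$$f(x)-\inf f\le h(x)-\inf h\le g(x)-\inf g.$$

Thus $g(x)-f(x)\ge b$, contradicting (4). □

The lower bound on $\varphi_2$ is automatic when $\Omega$ is bounded, since $\varphi_2$ has a continuous affine minorant. In general it follows from the conclusion and the lower bound on $\varphi_1$, so Theorem 4.1 covers every case in which the printed statement of [9] is true.

The question closing [9] was whether finiteness on $\Omega$ could be dispensed with. The proof above uses continuity of the functions only along the segment $[z,y]$, where it is automatic. For functions bounded from below on $\overline\Omega$, the answer is therefore yes, in every Banach space.

## References

Numbered results in [5, 6, 7] refer to the arXiv versions.

1. Boulmezaoud, T.Z., Cieutat, P., Daniilidis, A.: Gradient flows, second-order gradient systems and convexity. SIAM J. Optim. **28**(3), 2049–2066 (2018)
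2. Daniilidis, A., Drusvyatskiy, D.: The slope robustly determines convex functions. Proc. Am. Math. Soc. **151**(11), 4751–4756 (2023)
3. Daniilidis, A., Le, T.M., Salas, D.: Metric compatibility and determination in complete metric spaces. arXiv:2308.14877 (2023)
4. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**(2), 324–353 (1974)
5. Ivanov, M., Konstantinov, M., Zlateva, N.: Subdifferential determination of a primal lower regular function on a Banach space. J. Convex Anal. **33**, 497–516 (2026). arXiv:2502.13466
6. Ivanov, M., Zlateva, N.: Slopes and the Moreau–Rockafellar theorem. J. Convex Anal. **32**(2), 359–374 (2025). arXiv:2309.03505
7. Lê, T.M., Tapia-García, S.: On (discounted) global Eikonal equations in metric spaces. arXiv:2410.00530 (2024)
8. Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
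9. Pérez-Aros, P., Salas, D., Vilches, E.: Determination of convex functions via subgradients of minimal norm. Math. Program. **190**, 561–583 (2021)
10. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)
11. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pac. J. Math. **17**, 497–510 (1966)
12. Thibault, L., Zagrodny, D.: Determining functions by slopes. Commun. Contemp. Math. https://doi.org/10.1142/S0219199722500146
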